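# Sharp closed-form bounds on the partition function

Claude

*Autonomous unpublished manuscript*

**Abstract** Upper bounds on the partition function of a Markov random field are most convenient when they need no message passing. Krishnamurthy, Chakrabarti and Chaudhuri gave a closed form for the tree-reweighted (TRW) bound under generalized associative potentials, and derived from it a bound, TRWPW, for arbitrary pairwise potentials. We obtain closed-form bounds by comparing a model with cliques instead of trees.

Our main result covers attractive associative (ferromagnetic Potts) models with arbitrary couplings and node potentials, and all binary pairwise models. It bounds the log partition function by a sum of one nested Gaussian integral per node. Equality holds for every Dyson-type hierarchical model with a common node potential. For Potts models, this extends the clique inequality of Sah, Sawhney, Stoner and Zhao from one coupling to arbitrary couplings. A weaker form of the bound is a finite sum.

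Consider attractive associative models on $n$ nodes without node potentials, in which every node has total coupling $r$ and no coupling exceeds $\eta r$. For fixed $r$, a fixed number of labels and small $\eta$, our error is $O(n\eta\log(1/\eta))$, while that of TRW is $\Omega(n)$ for all tree weights. We also prove a clique bound for arbitrary pairwise potentials. Combined with TRW, it gives a closed form strictly below TRWPW on every connected graph with at least three nodes. On their own, the new bounds do not always beat TRW, which is exact on trees.

**Keywords** Partition function · Graphical model · Associative potential · Tree-reweighted bound · Hierarchical model · Maximum principle

## 1 Introduction

Graphical models are used throughout vision, language processing and statistical physics. Both learning and inference in these models depend on the partition function. Computing it is intractable in general, so one looks for bounds that are rigorous and cheap.

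The tree-reweighted bound of Wainwright et al. (2005) usually requires iterative optimization. The piecewise bound of Sutton and McCallum (2005) is immediate but loose. Krishnamurthy et al. (2008) showed that TRW has a closed form for a class of potentials that includes associative edges without node potentials. They combined this formula with the piecewise bound to handle all pairwise models.

Extremal graph theory supplies a different family of closed forms. Sah et al. (2020) bound the partition function by those of cliques or bicliques whose sizes are set by the degrees. These bounds are sharp, but they have two limitations. The clique bound needs the same positive semidefinite potential on every edge. The biclique bound allows arbitrary potentials, but needs a triangle-free graph, and a very weak edge counts towards the degree as much as a strong one.

**Our contributions** In Sect. 3, we treat attractive associative models with arbitrary couplings and node potentials. We prove

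$$\log Z\le \mathrm{HB}\le \mathrm{CR}.$$

The *clique-reweighted* bound CR is a finite sum, with one term for each end of each edge (Fact 3). The *hierarchical* bound HB has no free parameters and is exact on hierarchical models with a common node potential (Fact 4, our main theorem). Hence a hierarchical model has the largest log partition function per node among all models with the same couplings and node potential at every node. Both bounds extend to all binary pairwise models and to generalized associative potentials (Fact 5).

In Sect. 4, we prove a clique bound CL for arbitrary pairwise potentials on graphs that may contain triangles (Fact 8). Using it in place of the piecewise bound strictly improves TRWPW on every connected graph with at least three nodes (Fact 9).

In Sect. 5, we compare with the closed-form TRW bound, for models without node potentials.

- On complete graphs with at least three nodes, CR is strictly below TRW with uniform tree weights, for all nonzero attractive couplings.
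- For weak generalized associative potentials, CL has third-order error. Optimized TRW has second-order error whenever some cycle carries nonconstant potentials on all its edges.
- For attractive associative models with a common total coupling $r$ at each node, the error per node of CR vanishes as the largest coupling tends to zero. The error per node of optimized TRW does not. This holds for every fixed $r>0$.

Section 6 gives two numerical examples.

## 2 Preliminaries

In this section, we fix notation and recall the earlier bounds.

### 2.1 Graphical model basics

Let $G=(V,E)$ be a simple graph with $n$ nodes, none of them isolated. Node $s$ has neighbors $Nb(s)$, degree $d_s$ and a label in $\mathcal X=\{1,\dots,m\}$, where $m\ge2$. Given node potentials $h_s\in\mathbb R^m$ and edge potentials $\theta_{st}\in\mathbb R^{m\times m}$, put $\lambda_s=e^{h_s}$ and $\Psi_{st}=e^{\theta_{st}}$ entrywise. Then

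$$Z=\sum_{y\in\mathcal X^n}\prod_s\lambda_s(y_s)\prod_{st\in E}\Psi_{st}(y_s,y_t),\qquad A=\log Z .$$

The function $A$ is convex in the potentials. We write $|x|$ for the Euclidean norm, $x^\downarrow$ for the nonincreasing rearrangement of $x$, and $\ell(x)=\log\sum_i e^{x_i}$.

### 2.2 Special classes of potentials

A potential is *associative* if, up to an additive constant, $\theta_{st}(i,j)=J_{st}\mathbf 1[i=j]$. It is *attractive* if $J_{st}\ge0$. We drop the constants and write $A(J,h)$ for such models.

A potential is *generalized associative* if all its rows and columns are permutations of one list. It is *cyclic* if each row is the preceding row shifted cyclically by one place.

An attractive associative model is *hierarchical*, after Dyson (1969), if it has the following form. There are nested partitions $\mathcal P_1,\dots,\mathcal P_M$ of $V$, from finest to coarsest, and numbers $u_1>\dots>u_M>0$. All blocks of $\mathcal P_l$ have the same size $N_l$. Two nodes have coupling $u_l$ if $\mathcal P_l$ is the first partition in which they share a block, and are nonadjacent if they share none.

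### 2.3 The PW, TRW and TRWPW bounds

Here $G$ is connected and $h=0$; node potentials can always be absorbed into edges. The piecewise bound is $\mathrm{PW}(\theta)=\sum_e\log\sum_{i,j}\Psi_e(i,j)$.

Let $\rho_e>0$ be the edge probabilities of a random spanning tree. For generalized associative potentials, Fact 3 of Krishnamurthy et al. (2008) gives

$$A\le\mathrm{TRW}(\theta,\rho)=n\log m+\sum_e\rho_e\log\Big(\frac1m\sum_j e^{\theta_e(1,j)/\rho_e}\Big).\tag{1}$$

For associative potentials the edge term is $\rho_eL(J_e/\rho_e)$, where $L(x)=\log\frac{e^x+m-1}{m}$. Each edge term in (1) is nonincreasing in $\rho_e$, because it has the form $\rho f(1/\rho)$ with $f$ convex and $f(0)=0$.

For arbitrary $\theta$, they fix $0<p<1$ and write $\theta=p\beta+(1-p)\gamma$ with $\beta$ cyclic. Convexity gives

$$A(\theta)\le p\,\mathrm{TRW}(\beta,\rho)+(1-p)\,\mathrm{PW}(\gamma).\tag{2}$$

The minimum over $\beta$, found in closed form in their Fact 4, is $\mathrm{TRWPW}(\theta,\rho,p)$.

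### 2.4 Clique bounds and related work

Sah et al. (2020, Theorems 1.14 and 5.1) proved that if all edges carry the same positive semidefinite $\Psi$, then $Z\le\prod_s Z(K_{d_s+1};\Psi,\lambda_s)^{1/(d_s+1)}$. Their Theorem 1.12 gives $Z\le\prod_{st}Z(K_{d_s,d_t};\Psi_{st})^{1/(d_sd_t)}$ for arbitrary potentials on triangle-free graphs. Lee and Seo (2026) proved the reverse clique inequality for a common antiferromagnetic potential. Saade et al. (2016) give a determinantal bound for attractive binary models at sufficiently weak coupling. We do not claim to improve on it in that range.

Section 3 uses a different method from these papers. Comparing a ferromagnet with a mean-field model through a Burgers-type differential inequality goes back to Newman (1986); see Dominguez and Mourrat (2023) for the Hamilton–Jacobi viewpoint. Maximum principles in the node potentials were recently used for correlation inequalities by Abdelghani et al. (2026) and Ho (2026).

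## 3 New analysis of associative potentials

In this section, we switch the couplings on gradually and follow the node potentials for which a proposed bound is worst. At those potentials, the second-derivative test limits the total correlation in the model. This in turn limits the growth of $A$. Until Sect. 3.5, all edge potentials are attractive associative.

### 3.1 Ordered node potentials

Expanding $e^{J\mathbf 1[i=j]}=1+(e^J-1)\mathbf 1[i=j]$ gives the random-cluster representation

$$Z=\sum_{\omega\subseteq E}\ \prod_{e\in\omega}(e^{J_e}-1)\prod_{K}\sum_i e^{h_K(i)},\qquad h_K=\sum_{s\in K}h_s,\tag{3}$$

where $K$ runs over the components of $(V,\omega)$. Draw $\omega$ with probability proportional to its term. Given $\omega$, the components receive independent labels with laws $\pi(h_K)$, where $\pi=\nabla\ell$.

We also use the rearrangement inequality for nonnegative vectors,

$$\sum_i\prod_j f_j(i)\le\sum_i\prod_j f_j^\downarrow(i).\tag{4}$$

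It is clear for indicator vectors, and follows in general by expanding each $f_j$ in its level sets.

Let $\nu_s$ be the marginal law of $y_s$, and put $\Gamma_{st}=\Pr(y_s=y_t)-\langle\nu_s,\nu_t\rangle$.

**Fact 1** *If every $h_s$ is nonincreasing, then $\Gamma_{st}\ge0$ for all nodes $s,t$.*

Monotonicity of the random-cluster measure for ordered potentials is due to Biskup et al. (2000) and Cioletti and Vila (2016). We reprove it along the way.

*Proof* Let $\mathcal K$ be the closed convex cone generated by the vectors

$$v=\mu(\cdot\mid i\le k)-\mu(\cdot\mid i>k),$$

where $\mu$ is a positive nonincreasing probability vector and $1\le k<m$. It has three properties.

(a) *If $v\in\mathcal K$ and $x$ is nonincreasing, then $\langle v,x\rangle\ge0$.* For a generator, the inner product is at least $x_k-x_{k+1}$.

(b) *If $v,v'\in\mathcal K$, then $\langle v,v'\rangle\ge0$.* Take generators $v=v_+-v_-$ and $v'=v'_+-v'_-$ with cut points $k\le k'$. The vector $v'_+$ is nonincreasing, so $\langle v,v'_+\rangle\ge0$. The supports of $v_+$ and $v'_-$ are disjoint, so $-\langle v,v'_-\rangle=\langle v_-,v'_-\rangle\ge0$.

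(c) *If $x,x'$ are nonincreasing, then $\pi(x+x')-\pi(x)\in\mathcal K$.* Up to a constant vector, $x'$ is a nonnegative combination of the vectors $\mathbf 1[i\le k]$. At a nonincreasing point $z$, the derivative of $\pi$ in such a direction is a positive multiple of the generator with $\mu=\pi(z)$. Now integrate along the segment.

Discard edges with $J_e=0$. Write $\pi_s(\omega)=\pi(h_K)$ for the component $K$ containing $s$. By (c), $\pi_s(\omega')-\pi_s(\omega)\in\mathcal K$ whenever $\omega\subseteq\omega'$.

Adding an edge $uv$ to $\omega$ multiplies its weight by $e^{J_{uv}}-1$ if $u,v$ are already connected, and by $(e^{J_{uv}}-1)\langle\pi_u,\pi_v\rangle$ otherwise. By (a), $\langle\pi_u,\pi_v\rangle$ increases with $\omega$, and it is at most $1$. So the conditional probability that an edge is present increases with the other edges.

Holley's theorem (Georgii et al. 2001, Theorem 4.8) states that two positive laws on edge sets can be coupled monotonically if their single-edge conditional probabilities are ordered whenever the conditioning configurations are. Number the edges. The theorem shows that

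$$\xi_{s,j}=\mathbb E[\pi_s\mid\omega_{<j},\omega_j=1]-\mathbb E[\pi_s\mid\omega_{<j},\omega_j=0]\in\mathcal K .$$

Since $\mathbb E\pi_s=\nu_s$, orthogonality of martingale differences and (b) give

$$\mathbb E\langle\pi_s,\pi_t\rangle-\langle\nu_s,\nu_t\rangle=\sum_j\mathbb E\big[\operatorname{Var}(\omega_j\mid\omega_{<j})\langle\xi_{s,j},\xi_{t,j}\rangle\big]\ge0 .$$

Finally, $\Pr(y_s=y_t\mid\omega)$ is $1$ if $s,t$ are connected and $\langle\pi_s,\pi_t\rangle$ otherwise. In both cases it is at least $\langle\pi_s,\pi_t\rangle$. □

### 3.2 A comparison principle

Call a continuous function $U(\tau,x)$ on $[0,\tau_0]\times\mathbb R^m$ *$k$-admissible* if it is symmetric in the coordinates of $x$, the difference $U-\max_ix_i$ is bounded, and for $\tau>0$ it is smooth and satisfies

$$2\,\partial_\tau U=\Delta U+(k+1)|\nabla U|^2-1 .\tag{5}$$

Here $\Delta$ and $\nabla$ act on $x$. The function $\ell$, constant in $\tau$, is $0$-admissible.

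**Fact 2** *Let $J\ge0$, and let $E'\subseteq E$ have degrees $d'_s$. Give the nodes disjoint finite index sets $I_s$. For each index $j$, let $a_j>0$ and let $U_j$ be $k_j$-admissible with $k_j\ge0$. Suppose that*

$$\sum_{j\in I_s}a_j=1,\qquad\sum_{j\in I_s}a_jk_j=d'_s .$$

*For vectors $x_j\in\mathbb R^m$, put $h_s=\sum_{j\in I_s}a_jx_j$. If*

$$A(J+\tau\mathbf 1_{E'},h)\le\sum_j a_jU_j(\tau,x_j)\quad\text{for all }(x_j)\tag{6}$$

*holds at $\tau=0$, then it holds at $\tau=\tau_0$.*

*Proof* Let $q(x)=\sqrt{1+|x|^2}$, so that $|\nabla q|\le1$ and $\Delta q\le m$. Put $\kappa=mn+2n+4|E'|$. For $\varepsilon>0$, consider

$$D=A(J+\tau\mathbf 1_{E'},h)-\sum_ja_j\big(U_j(\tau,x_j)+\varepsilon q(x_j)\big)-\varepsilon\kappa\tau .$$

We have $A\le\text{const}+\sum_ja_j\max_ix_j(i)$. Hence $D\to-\infty$ as $(x_j)\to\infty$, uniformly in $\tau$, and $D$ attains its maximum. Replacing every $x_j$ by $x_j^\downarrow$ leaves $U_j$ and $q$ unchanged. By (3) and (4), it does not decrease $A$. So we may take a maximizer at which every $h_s$ is nonincreasing, and Fact 1 applies there.

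Suppose that $\tau>0$ at this maximizer. The first-derivative test in $x_j$, for $j\in I_s$, gives $\nabla U_j=\nu_s-\varepsilon\nabla q$. Therefore

$$|\nu_s|^2\le|\nabla U_j|^2+2\varepsilon .\tag{7}$$

Let $c_i$ be the number of nodes with label $i$. Apply the second-derivative test in the direction that raises the $i$th coordinate of every $x_j$ equally, and sum over $i$. This gives

$$\sum_s(1-|\nu_s|^2)+2\sum_{s<t}\Gamma_{st}=\sum_i\operatorname{Var}(c_i)\le\sum_ja_j\Delta U_j+\varepsilon mn .\tag{8}$$

By Fact 1 and $2\langle\nu_s,\nu_t\rangle\le|\nu_s|^2+|\nu_t|^2$,

$$2\,\partial_\tau A=2\sum_{st\in E'}\big(\Gamma_{st}+\langle\nu_s,\nu_t\rangle\big)\le2\sum_{s<t}\Gamma_{st}+\sum_sd'_s|\nu_s|^2 .$$

Insert (8), the two conditions on the $a_j$, and then (7):

$$2\,\partial_\tau A\le\sum_s\sum_{j\in I_s}a_j\big(\Delta U_j-1+(k_j+1)|\nu_s|^2\big)+\varepsilon mn\le2\sum_ja_j\partial_\tau U_j+\varepsilon\kappa .$$

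Thus $\partial_\tau D\le-\varepsilon\kappa/2<0$, which is impossible at a maximizer with $\tau>0$. The maximum therefore occurs at $\tau=0$, where $D\le0$. Let $\varepsilon\to0$. □

### 3.3 Closed-form clique-reweighted bound

The log partition function per node of $K_N$, with one coupling $J$ and one node potential $x$, is

$$C_N(J,x)=\frac1N\log\sum_{c_1+\dots+c_m=N}\binom{N}{c_1,\dots,c_m}\exp\Big(J\sum_i\binom{c_i}2+\langle x,c\rangle\Big).$$

The sum is a coefficient in a product of $m$ univariate polynomials, so it takes $O(mN^2)$ arithmetic operations. Note that $C_N(0,x)=\ell(x)$. Differentiation gives

$$2\,\partial_JC_N=\frac{\mathbb E|c|^2}{N}-1,\qquad\nabla C_N=\frac{\mathbb Ec}{N},\qquad\Delta C_N=\frac{\mathbb E|c|^2-|\mathbb Ec|^2}{N}.$$

Hence $C_{k+1}(J+\tau,x)$ is $k$-admissible.

Choose a positive integer $k_{st}$ for each *ordered* pair of adjacent nodes. Call the choice *feasible* if $\sum_{t\in Nb(s)}1/k_{st}\le1$ for every $s$.

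**Fact 3** *For all couplings $J\ge0$, all node potentials $h$ and every feasible $k$,*

$$A(J,h)\le\mathrm{CR}(J,h,k):=\sum_s\Big[\ell(h_s)+\sum_{t\in Nb(s)}\frac{C_{k_{st}+1}(J_{st},h_s)-\ell(h_s)}{k_{st}}\Big].$$

*For fixed $k$, the bound is convex in $(J,h)$.*

*Proof* Let $u_1>\dots>u_M$ be the distinct positive couplings, and put $u_{M+1}=0$. Stage $l$ passes from the couplings $(J-u_l)_+$ to $(J-u_{l+1})_+$. It adds $\tau_0=u_l-u_{l+1}$ to the edges of $E'=\{e:J_e\ge u_l\}$.

Give node $s$ an index of weight $1/k_{st}$ for each neighbor $t$, and one spare index carrying any remaining weight. In stage $l$, attach the $k_{st}$-admissible function $C_{k_{st}+1}(J_{st}-u_l+\tau,\cdot)$ to the index of each $st\in E'$. Attach $\ell$ to all other indices. Then $\sum_{j\in I_s}a_jk_j=d'_s$, and the functions at the end of one stage equal those at the start of the next.

Initially all couplings vanish, and (6) is the convexity of $\ell$. Apply Fact 2 at each stage, and finally set $x_j=h_s$ for $j\in I_s$. The resulting bound is a nonnegative combination of log partition functions, so it is convex. □

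With equal couplings and $k_{st}=d_s$, this is the clique bound of Sah et al. for the Potts model. In general, a weak edge can be given a large $k_{st}$, which leaves most of the node's weight for its strong edges.

### 3.4 The sharp hierarchical bound

Let $g$ be a standard Gaussian vector in $\mathbb R^m$, and define

$$(T_{N,\tau}f)(x)=\frac1N\log\mathbb E\,e^{Nf(x+\sqrt\tau g)}-\frac\tau2 .$$

For a node $s$ of degree $d$, list its couplings as $J_{(1)}\ge\dots\ge J_{(d)}$, and put

$$B_s=T_{d+1,\,J_{(d)}}\;T_{d,\,J_{(d-1)}-J_{(d)}}\cdots T_{2,\,J_{(1)}-J_{(2)}}\;\ell,\qquad\mathrm{HB}(J,h)=\sum_sB_s(h_s).$$

For $d=1$ this means $B_s=T_{2,J_{(1)}}\ell$. The recursion is the familiar one for hierarchical models, but its exponents need not divide one another.

**Fact 4** *For every graph, all couplings $J\ge0$, all node potentials $h$ and every feasible $k$,*

$$A(J,h)\le\mathrm{HB}(J,h)\le\mathrm{CR}(J,h,k).$$

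*The first inequality is an equality for every hierarchical model in which all $h_s$ are equal.*

*Proof* Suppose $f$ is symmetric and $1$-Lipschitz, and $f-\max_ix_i$ is bounded. The function $\ell$ has these properties, and $T_{N,\tau}$ preserves them. If $U(\tau,\cdot)=T_{N,\tau}f$, then $e^{N(U+\tau/2)}$ solves the heat equation $2\partial_\tau W=\Delta W$. Hence $U$ is $(N-1)$-admissible. Also, $T_{N,\sigma}T_{N,\tau}=T_{N,\sigma+\tau}$ and $T_{1,\tau}\ell=\ell$.

*First inequality.* Use the stages from the proof of Fact 3, with one index per node. Node $s$ starts with $\ell$, and in each stage its current function $f$ evolves as $T_{d'_s+1,\tau}f$. Fact 2 carries (6) through every stage. While the threshold descends from $J_{(i)}$ to $J_{(i+1)}$, where $J_{(d+1)}=0$, we have $d'_s=i$. So the final function is $B_s$.

*Second inequality.* Fix $s$. Let $U=T_{d'_s+1,\tau}f$ be its evolving function in a stage, and let $a_j,U_j$, for $j\in I_s$, be as in the proof of Fact 3. We show that the inequality $U(\tau,\sum_ja_jx_j)\le\sum_ja_jU_j(\tau,x_j)$, which holds initially, survives each stage. Maximize

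$$U\Big(\tau,\sum_ja_jx_j\Big)-\sum_ja_j\big(U_j(\tau,x_j)+\varepsilon q(x_j)\big)-\varepsilon\kappa'\tau,\qquad\kappa'=m+2d'_s+2 .$$

At a maximizer with $\tau>0$, the derivative tests and $|\nabla U|\le1$ give $|\nabla U|^2\le|\nabla U_j|^2+2\varepsilon$ and $\Delta U\le\sum_ja_j\Delta U_j+\varepsilon m$. By (5), $2\partial_\tau U\le2\sum_ja_j\partial_\tau U_j+\varepsilon\kappa'$. This is a contradiction as before. Let $\varepsilon\to0$, take $x_j=h_s$ after the last stage, and sum over $s$.

*Equality.* Let $W_l(x)$ be the partition function of one block of $\mathcal P_l$, with couplings $J-u_{l+1}$ and common node potential $x$. Put $N_0=1$, $W_0=e^\ell$ and $\tau=u_l-u_{l+1}$. A labeling of the block with count vector $c$ has $(|c|^2-N_l)/2$ agreeing pairs, and $e^{\tau|c|^2/2}=\mathbb E\,e^{\sqrt\tau\langle g,c\rangle}$. Therefore

$$W_l(x)=e^{-\tau N_l/2}\;\mathbb E\big[W_{l-1}(x+\sqrt\tau g)^{N_l/N_{l-1}}\big].$$

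So $N_l^{-1}\log W_l$ is obtained from $N_{l-1}^{-1}\log W_{l-1}$ by applying $T_{N_l,\tau}$. In stage $l$, every node has $d'_s=N_l-1$. Hence $N_M^{-1}\log W_M=B_s$, which proves equality. □

In particular, consider any valid bound of the form $\sum_sb(\text{couplings at }s,\,h_s)$. It must satisfy $b\ge B_s$ at every list of couplings that occurs in a hierarchical model. In this sense HB is optimal.

### 3.5 Binary and generalized associative potentials

Suppose that all rows and columns of $\Psi_e$ have the same sum $\sigma_e$. Let $\alpha_e$ be its smallest entry, and put $J_e=\log(\sigma_e/\alpha_e-m+1)\ge0$. Then $\Psi_e(i,j)/\alpha_e=1+(e^{J_e}-1)Q_e(i,j)$ for a doubly stochastic matrix $Q_e$.

By Birkhoff's theorem and multilinearity, $Z/\prod_e\alpha_e$ is an average of partition functions in which every $Q_e$ is a permutation matrix. Expand each of them as in (3), and in each component keep only the constraints of a spanning tree. Every label in the component is then a bijective function of one root label. By (4), the component contributes at most $\sum_i\exp\sum_{s\in K}h_s^\downarrow(i)$. Thus $A\le\sum_e\log\alpha_e+A(J,h^\downarrow)$. Since each $B_s$ is symmetric, we obtain the following.

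**Fact 5** *If each $\Psi_e$ has equal row and column sums, then for arbitrary node potentials*

$$A\le\sum_e\log\alpha_e+\mathrm{HB}(J,h)\le\sum_e\log\alpha_e+\mathrm{CR}(J,h,k).$$

This covers all generalized associative potentials. It also covers every binary pairwise model, because a $2\times2$ potential is an associative potential plus node terms. In that case $J_e$ is the absolute value of the original coupling.

## 4 Upper bounds for arbitrary pairwise MRFs

In this section, we allow a different, arbitrary matrix on each edge. We follow the vertex-deletion scheme of Sah et al. (2020, Sect. 5). For a symmetric matrix $F$ and a vector $\lambda$ on a finite set $\Omega$, write

$$Z_N(F,\lambda)=\sum_{y\in\Omega^N}\prod_a\lambda(y_a)\prod_{a<b}F(y_a,y_b),\qquad F_x=F(x,\cdot).$$

Products of vectors are entrywise.

### 4.1 Two inequalities for cliques

Throughout this subsection, vectors have positive entries, and matrices are positive semidefinite with positive entries. The first proof uses the reflection technique of Conlon and Lee (2017).

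**Fact 6** *For $N\ge2$, vectors $\lambda_a$ and matrices $F_{ab}=F_{ba}$,*

$$\sum_{y\in\Omega^N}\prod_a\lambda_a(y_a)\prod_{a<b}F_{ab}(y_a,y_b)\le\prod_{a\ne b}Z_N(F_{ab},\lambda_a)^{1/(N(N-1))}.$$

*Proof* Consider the finitely many assignments of the given vectors to nodes and the given matrices to edges. Choose one that maximizes the ratio of the left side to the right side.

*Copying $a$ onto $b$* replaces $\lambda_b$ by $\lambda_a$, and $F_{bc}$ by $F_{ac}$ for every $c\ne a,b$. Apply the Cauchy–Schwarz inequality to the form $F_{ab}$, and then to the sum over the other labels. This bounds the left side by the geometric mean of its values after copying $a$ onto $b$ and after copying $b$ onto $a$. The right side equals the corresponding geometric mean. Hence copying preserves maximality.

Copy $1$ onto $2$. Then, for $b=3,\dots,N$ in turn, copy $1$ onto $b$ and then $2$ onto $b$. After step $b$, the first $b$ nodes carry one vector and the edges among them carry one matrix. The final assignment has ratio $1$. □

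Taking one distinguished node in $K_{d+1}$ gives

$$\sum_x\lambda(x)Z_d(F',\mu F_x)\le\big[Z_{d+1}(F,\lambda)\,Z_{d+1}(F,\mu)\,Z_{d+1}(F',\mu)^{d-1}\big]^{1/(d+1)}.\tag{9}$$

The next inequality plays the role of the log-convexity steps of Sah et al. We suppress $F$.

**Fact 7** *For $N\ge1$,* $\;Z_N(\lambda\varphi)\le Z_{N+1}(\lambda)^{(N-1)/(N+1)}\sum_x\lambda(x)\varphi(x)^N$.

*Proof* The case $N=1$ is an identity. For $N\ge2$, let $\varphi\ge0$ maximize $Z_N(\lambda\varphi)$ subject to $\sum\lambda\varphi^N=1$, with maximum $\Lambda$. The maximizer is positive, since raising a zero coordinate gains at first order and costs only at order $N$. Lagrange's condition reads

$$Z_{N-1}(\lambda\varphi F_x)=\Lambda\varphi(x)^{N-1}.$$

Put $z(x)=Z_N(\lambda F_x)$ and $w(x)=\sum_y\lambda(y)F(x,y)\varphi(y)^{N-1}$. The induction hypothesis, applied to $\lambda F_x$, gives $\Lambda\varphi^{N-1}\le z^{(N-2)/N}w$. Inequality (9), with $d=N-1$, $F'=F$ and the vectors $\lambda F_x$ and $\lambda\varphi$, gives $\Lambda w\le z^{1/N}\Lambda^{(N-1)/N}$.

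Eliminating $w$ yields $z\ge\Lambda^{(N+1)/(N-1)}\varphi^N$. Summing against $\lambda$ gives $Z_{N+1}(\lambda)\ge\Lambda^{(N+1)/(N-1)}$, as required. □

For $d\ge1$, call a vector $R$ *$d$-bounded for $F$* if $\sum\lambda R^d\le Z_{d+1}(F,\lambda)^{1/(d+1)}$ for all $\lambda$. **A $d$-bounded vector is also $(d+1)$-bounded.** Indeed, put $S=\sum\lambda R^{d+1}$. Then $d$-boundedness and Fact 7 give

$$S^{d+1}\le Z_{d+1}(\lambda R)\le Z_{d+2}(\lambda)^{d/(d+2)}S .$$

### 4.2 Closed-form clique bound

A *completion* of $\Psi_{st}$ is an entrywise nonnegative, positive semidefinite matrix

$$\begin{pmatrix}P_{st}&\Psi_{st}\\ \Psi_{st}^\top&P_{ts}\end{pmatrix}.$$

Two completions are always available.

- The *diagonal completion* puts the row sums of $\Psi_{st}$ on the diagonal of $P_{st}$ and its column sums on the diagonal of $P_{ts}$. Its quadratic form is $\sum_{i,j}\Psi_{st}(i,j)(x_i+z_j)^2\ge0$.
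- The *spectral completion* takes $P_{st}$ and $P_{ts}$ to be the entrywise exponentials of $(\theta_{st}\theta_{st}^\top)^{1/2}$ and $(\theta_{st}^\top\theta_{st})^{1/2}$. It is positive semidefinite by the singular value decomposition and the Schur product theorem.

**Fact 8** *For every pairwise model and every choice of completions,*

$$A\le\mathrm{CL}:=\sum_s\sum_{t\in Nb(s)}\frac{\log Z_{d_s+1}(P_{st},\lambda_s)}{d_s(d_s+1)} .$$

*Proof* Let $\Omega$ be the disjoint union of the label sets of the nodes. Extend each $\lambda_s$ and each completion by zeros to $\Omega$. It suffices to prove, for arbitrary nonnegative vectors $\lambda_s$ and nonnegative positive semidefinite edge matrices $F_e$ on $\Omega$, that

$$Z\le\prod_sY_s,\qquad Y_s=\prod_{e\ni s}Z_{d_s+1}(F_e,\lambda_s)^{1/(d_s(d_s+1))}.$$

Here we allow isolated nodes, for which $Y_s=\sum\lambda_s$. By continuity we may assume that all entries are positive.

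We induct on $n$. Equality holds if there are no edges. Otherwise, take a node $w$ of maximum degree $D$, fix its label $x$, and delete it. A neighbor $v$, joined to $w$ by the edge $e$, acquires the vector $\lambda_v(F_e)_x$. Let $Y_vR_v(x)$ be its factor in the inductive bound, and put $d=d_v$.

If $d\ge2$, then $R_v(x)^d$ is the geometric mean, over the other edges $e'$ at $v$, of

$$\frac{Z_d(F_{e'},\lambda_v(F_e)_x)}{\big[Z_{d+1}(F_e,\lambda_v)\,Z_{d+1}(F_{e'},\lambda_v)^{d-1}\big]^{1/(d+1)}} .$$

If $d=1$, then $R_v(x)$ equals this expression with $e'=e$. By (9) and Hölder's inequality, $R_v$ is $d$-bounded for $F_e$. Since $d\le D$, it is $D$-bounded. Hölder's inequality now gives

$$\frac{Z}{\prod_{s\ne w}Y_s}\le\sum_x\lambda_w(x)\prod_{v\in Nb(w)}R_v(x)\le\prod_{v\in Nb(w)}\Big(\sum\lambda_wR_v^D\Big)^{1/D}\le Y_w .\qquad\square$$

Grouping labelings by their counts writes $Z_{d+1}$ as a sum of $\binom{d+m}{m-1}$ terms. On triangle-free graphs the biclique bound of Sah et al. is at least as good as CL, as one sees by applying Fact 8 to each biclique. The gain in Fact 8 is that it holds on every graph.

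### 4.3 Improving TRWPW

Take $h=0$ and the diagonal completion. Let $\sigma_{st}$ be the vector on the diagonal of $P_{st}$. Then

$$\mathrm{CL}=\frac12\sum_{st\in E}\Big(\log\|\sigma_{st}\|_{\binom{d_s+1}2}+\log\|\sigma_{ts}\|_{\binom{d_t+1}2}\Big),$$

which takes $O(m^2|E|)$ operations. Replacing both norms by $1$-norms gives PW. The vectors are positive, so this replacement strictly increases the sum as soon as one degree exceeds $1$. Convexity of $A$ gives the following.

**Fact 9** *Let $G$ be connected with $n\ge3$, let $h=0$, and let $0<p<1$. Let $\theta=p\beta+(1-p)\gamma$ be the decomposition that minimizes (2). With diagonal completions,*

$$A(\theta)\le p\,\mathrm{TRW}(\beta,\rho)+(1-p)\,\mathrm{CL}(\gamma)<\mathrm{TRWPW}(\theta,\rho,p).$$

## 5 Tightness of the new bounds

In this section, $G$ is connected and $h=0$, so that the closed form (1) applies.

### 5.1 CR vs TRW

**Fact 10** *Let the potentials be attractive associative.*

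(i) *If $k$ is feasible and $k_{st}+1\le2/\rho_{st}$ for all adjacent $s,t$, then $\mathrm{CR}\le\mathrm{TRW}$. On $K_n$ with $n\ge3$, $\rho_e=2/n$ and $k_{st}=n-1$, the inequality is strict for every $J\neq0$.*

(ii) *If $\sum_t\rho_{st}\le2$ at every node, then $k_{st}=\lceil2/\rho_{st}\rceil$ is feasible and $\mathrm{CR}\le\mathrm{TRW}+\log m\sum_e\rho_e^2$.*

*Proof* Apply (1) to $K_{k+1}$ with the uniform spanning tree, whose edge probabilities are $\rho'=2/(k+1)$. This gives

$$\frac{C_{k+1}(J,0)-\log m}{k}\le\frac{\rho'}2L(J/\rho').$$

This is Jensen's inequality over the spanning trees. It is strict for $k\ge2$ and $J>0$, since distinct trees then give distinct distributions. In (i) we have $\rho'\ge\rho_{st}$, and the claim follows from monotonicity of the edge terms.

In (ii), feasibility is immediate, and $0\le\rho-\rho'\le\rho^2$. The function $\rho\mapsto\rho\log(e^{J/\rho}+m-1)$ is nondecreasing, because its derivative is an entropy. Hence $\rho'L(J/\rho')\le\rho L(J/\rho)+\rho^2\log m$. Sum over both ends of every edge. □

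For $m=2$, Fact 5 extends these comparisons to couplings of either sign.

### 5.2 Error at weak coupling

**Fact 11** *Let $\theta$ be generalized associative, with each $\theta_e$ normalized to have mean zero. Scale the potentials by $\varepsilon\downarrow0$. With spectral completions, $\mathrm{CL}-A=O(\varepsilon^3)$. For attractive associative potentials, the same holds for HB and for CR with any fixed feasible $k$. If $G$ has a cycle on which every $\theta_e$ is nonzero, then $\inf_\rho\mathrm{TRW}-A=\Omega(\varepsilon^2)$.*

*Proof* Under uniform labels, $\theta_{st}(y_s,y_t)$ has mean zero given either endpoint. Distinct edges are therefore uncorrelated. With $v_e=m^{-2}\sum_{i,j}\theta_e(i,j)^2$,

$$A(\varepsilon\theta)=n\log m+\frac{\varepsilon^2}2\sum_ev_e+O(\varepsilon^3).$$

The matrices $(\theta_e\theta_e^\top)^{1/2}$ and $(\theta_e^\top\theta_e)^{1/2}$ have zero row sums and the same Frobenius norm as $\theta_e$. The same expansion thus applies to every clique in CL. Each end of $e$ contributes $\varepsilon^2v_e/4$, and the constant terms add up to $n\log m$. The calculation for CR is identical, since adding a constant to $\theta_e$ shifts $A$ and CR equally. HB lies between $A$ and CR.

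A cycle of length $b$ contains an edge with $\rho_e\le1-1/b$. In (1), replace its $\rho_e$ by $1-1/b$ and every other $\rho_e$ by $1$. This does not increase the bound. Expanding gives $\mathrm{TRW}-A\ge\varepsilon^2v_e/(2(b-1))-O(\varepsilon^3)$, uniformly in $\rho$. □

### 5.3 Error at arbitrary total coupling

Let $H$ denote entropy. For $r>0$, put

$$\phi=\max_\nu\Big(\frac r2|\nu|^2+H(\nu)\Big),\qquad\delta=\log(e^{r/2}+m-1)-\phi,$$

where $\nu$ ranges over probability vectors on $\mathcal X$. Basak and Mukherjee (2017) showed that the mean-field value $n\phi$ is asymptotically correct for nearly regular models with small couplings. The next result shows that CR certifies this from above, and that TRW cannot.

**Fact 12** *Let the potentials be attractive associative. Suppose that $\sum_tJ_{st}=r$ at every node and $0<J_{st}\le\eta r$ on every edge. With $k_{st}=\lceil r/J_{st}\rceil$,*

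$$n\phi\le A\le\mathrm{HB}\le\mathrm{CR}\le n\phi+n\eta\Big(\frac r2+(m-1)\log(3+1/\eta)\Big).$$

*On the other hand, $\delta>0$, and $\mathrm{TRW}\ge n\phi+n\delta$ for every $\rho$.*

*Proof* The lower bound on $A$ is the Gibbs variational inequality for the product law $\nu^{\otimes n}$. The choice of $k$ is feasible because $1/k_{st}\le J_{st}/r$.

Consider $C_{k+1}(J,0)$ with $k=\lceil r/J\rceil$. There are at most $(k+2)^{m-1}$ count vectors. For $c=(k+1)\nu$, the multinomial coefficient is at most $e^{(k+1)H(\nu)}$. The energy per node is

$$\tfrac J2\big((k+1)|\nu|^2-1\big)\le\tfrac{kJ}2|\nu|^2\le\tfrac r2|\nu|^2+\tfrac J2 .$$

Since $x\log(3+1/x)$ is increasing,

$$C_{k+1}(J,0)\le\phi+\frac J2+(m-1)\frac{\log(k+2)}{k+1}\le\phi+\frac{\eta r}2+(m-1)\,\eta\log(3+1/\eta).$$

Each node term of CR is a convex combination of such quantities and $\log m\le\phi$. This proves the upper bound.

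Next, $\sum_e\rho_e=n-1$ and $\sum_eJ_e=nr/2$. Convexity of $L$ and $L(0)=0$ give

$$\sum_e\rho_eL(J_e/\rho_e)\ge(n-1)L\Big(\frac{nr}{2(n-1)}\Big)\ge nL(r/2).$$

Thus $\mathrm{TRW}\ge n(\phi+\delta)$. Finally,

$$\tfrac r2|\nu|^2+H(\nu)\le\tfrac r2\max_i\nu_i+H(\nu)\le\log(e^{r/2}+m-1).$$

The first inequality is strict unless $\nu$ is uniform on its support. The second is strict unless $\nu$ is proportional to a permutation of $(e^{r/2},1,\dots,1)$. These conditions are incompatible, so $\delta>0$ by compactness. □

For fixed $r$ and $m$, and couplings of order $1/n$, the error of CR is therefore $O(\log n)$, while that of optimized TRW is $\Omega(n)$. This includes the critical value of $r$, and it needs no expansion hypothesis on $G$.

## 6 Examples

Both examples have $m=2$ and $h=0$. The numbers come directly from the formulas above.

**A small complete graph** Give $K_4$ coupling $2$ on a perfect matching and coupling $1$ on the other four edges. This model is hierarchical, and

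$$A=\mathrm{HB}=\log(2e^8+10e^4+4e^2)\approx8.785 .$$

With $k_{st}=3$, we get $\mathrm{CR}\approx8.848$. By Jensen's inequality, every choice of $\rho$ gives $\mathrm{TRW}\ge\log2+3\log(e^{8/3}+1)\approx8.895$.

**Two scales of coupling** Take a connected bipartite graph in which every node has $500$ edges of coupling $1/500$ and $4500$ edges of coupling $1/4500$. Then $r=2$, $\eta=10^{-3}$ and $\phi=\frac12+\log2$.

In the biclique bound, with $d=5000$, each strong edge contributes at least $J_e$. By Jensen's inequality, each weak edge contributes at least $J_e/2+(2/d)\log2$. That bound is therefore at least $n(\frac34+0.9\log2)$. Together with Fact 12, this gives the following errors.

| Bound | Error per node |
|---|---|
| Biclique bound of Sah et al. | more than $0.17$ |
| TRW, for every $\rho$ | more than $0.11$ |
| CR, and hence HB | less than $0.008$ |

## 7 Conclusion

We have given closed-form upper bounds that use cliques and hierarchies in place of spanning trees. For attractive associative models they allow arbitrary couplings and node potentials, and the strongest of them is attained by hierarchical models with a common node potential. For arbitrary pairwise models, the clique bound yields a strict improvement of TRWPW on connected graphs with at least three nodes.

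The new bounds are sums of local terms, so they cannot tell a connected graph from a disjoint union of small cliques with the same local data. TRW does use connectivity, and it can be better on sparse graphs or at strong coupling. One may always take the smaller bound, or mix the two as in (2).

Two questions remain. Is there a single closed form that is exact on both trees and hierarchical models and dominates both bounds? And does the reweighting in Fact 3 extend to arbitrary positive semidefinite potentials, for which Fact 1 is not available?
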